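\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Pro}{\mathbb{P}}
\DeclareMathOperator{\supp}{Supp}
\DeclareMathOperator{\spn}{span}

\title{The crystallographic phase retrieval problem in localized bases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Edidin and Suresh proved that the power spectrum determines, up to sign, every vector in $\R^N$ which is $\lfloor (N+2)/4\rfloor$-sparse in a generic basis. In this paper we show that for $N\geq 7$ no basis does better. More generally, for $N\geq 7$ the optimal sparsity level among bases whose vectors are supported in intervals of length $w$ is exactly $\min(w-1,\lfloor (N+2)/4\rfloor)$. On the grid $\Z_N^d$, with basis vectors supported in cubes of side $w$ and $N\geq 8dw$, the optimal level is less than $(2^{1/d}-1)^{-d}w^d$, however large $N$ is. This constant is asymptotically sharp as $w\to\infty$, provided that $N/w$ and the least prime factor of $N$ exceed a constant depending only on $d$.
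\end{abstract}

\maketitle

\section{Introduction}

In crystallographic phase retrieval one observes the power spectrum $|Fx|^2$ of a real periodic signal $x$, where $F$ is the discrete Fourier transform, and uses sparsity to make up for the missing phases. Edidin and Suresh \cite[Theorem 1.1(i)]{ES} showed that if sparsity is measured in a generic basis of $\R^N$, then \emph{every} vector with at most $\lfloor (N+2)/4\rfloor$ non-zero coefficients can be recovered up to sign.

One might hope to improve this theorem in two ways. A well-chosen basis might tolerate a higher sparsity level. Or the same level might be reached by a basis of spatially localized vectors, such as those used to model molecular densities. We show that the first improvement is impossible for $N\geq 7$, and we determine how much localization the theorem allows. In dimension one the answer is exact. In higher dimensions it is governed by the Brunn--Minkowski inequality.

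\subsection{Statement of the main results}
Let $G=\Z_N^d$ and let $B=[0,w-1]^d\subset G$, where $1\leq w\leq N$. We call $i+B$ the \emph{window} at $i$. A basis $\V$ of $\R^G$ has \emph{width} $w$ if each of its vectors is supported in some window. Thus every basis has width $N$.

A basis is \emph{banded} of width $w$ if it is indexed as $\V=(v_i)_{i\in G}$ with $v_i$ supported in $i+B$. The banded bases form a non-empty Zariski open subset of $\R^{G\times B}$. A property holds for a \emph{generic} banded basis if it holds outside a proper algebraic subset.

A vector is \emph{$M$-sparse} if it is a linear combination of at most $M$ elements of $\V$. Let $\mu(\V)$ be the largest $M$ such that any two $M$-sparse vectors with the same power spectrum agree up to sign.

\begin{theorem}\label{thm.one}
Let $d=1$, $N\geq 7$ and $1\leq w\leq N$.
\begin{itemize}
\item[(i)] Every basis $\V$ of width $w$ satisfies
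$\mu(\V)\leq \min\left(w-1,\lfloor (N+2)/4\rfloor\right)$.
\item[(ii)] Equality holds for a generic banded basis of width $w$.
\end{itemize}
\end{theorem}

Taking $w=N$ shows that the bound of \cite{ES} is optimal among all bases. That bound can be attained in width $w$ if and only if $w>\lfloor (N+2)/4\rfloor$.

To state the result in higher dimensions set
$$\gamma_d=(2^{1/d}-1)^{-d},$$
so that $\gamma_1=1$, $\gamma_2\approx 5.83$ and $\gamma_3\approx 56.95$.

\begin{theorem}\label{thm.higher}
Let $d\geq 2$.
\begin{itemize}
\item[(i)] If $N\geq 8dw$, then every basis $\V$ of width $w$ satisfies $\mu(\V)<\gamma_dw^d$.
\item[(ii)] There is a constant $C_d$ with the following property. If $w\geq 5$, $N\geq C_dw$ and $N$ has no prime factor less than $C_d$, then a generic banded basis of width $w$ satisfies $\mu(\V)\geq\lfloor\gamma_d(w-4)^d\rfloor$.
\end{itemize}
\end{theorem}

\begin{example}
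Let $d=1$, $w=2$ and $v_i=e_i+t_ie_{i+1}$, where the $e_i$ are the standard basis vectors. Two consecutive basis vectors span a plane in a copy of $\R^3$, and any two planes in $\R^3$ share a line. For instance, if $(t_0,t_1,t_3,t_4)=(2,3,4,1)$, then $v_0-v_1$ and $v_3-3v_4$ are different translates of $(1,1,-3,0,\ldots,0)$. Hence they have the same power spectrum.
\end{example}

In crystallography one usually identifies a signal with its translates, their reflections under $n\mapsto -n$, and their negatives. We call such signals \emph{trivially equivalent}. For banded bases, allowing these ambiguities does not change the leading term of the bounds above.

\begin{theorem}\label{thm.nontrivial}
Let $d\geq 1$ and $N\geq 8dw$. For every banded basis of width $w$ there are two $\lfloor\gamma_d(w+2)^d\rfloor$-sparse vectors which have the same power spectrum and are not trivially equivalent.
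\end{theorem}

\begin{remark}
By choosing a non-zero term in the determinant, we can index any basis so that $v_i[i]\neq0$ for all $i$. After a shift of the indices, a basis of width $w$ is then banded of width $2w-1$. So when $N\geq 16dw$, Theorem~\ref{thm.nontrivial} applies to all bases of width $w$, with $2w+1$ in place of $w+2$.
\end{remark}

\subsubsection{Comparison with the known bounds for generic bases}
Bendory, Dym, Edidin and Suresh extended the results of \cite{ES} to generic orthonormal bases and semi-algebraic priors \cite{BDES1}, and then to second moments for arbitrary compact groups \cite{BDES2}. Stability was studied in \cite{ABDE}. In these papers the prior is moved by a generic linear, affine or orthogonal transformation of the whole space. Their results give no information about bases of width $w<N$, which lie in a proper algebraic subset. Theorem~\ref{thm.one}(ii) contains \cite[Theorem 1.1(i)]{ES}, for $N\geq7$, as the case $w=N$.

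All of our results concern the recovery of every sparse vector. They do not limit the recovery of generic sparse vectors, which is the subject of \cite[Theorem 1.1(ii)]{ES} and, for the standard basis, of the conjectures in \cite{BE}.

\subsection{Physical motivation}
The generic model was motivated in \cite{ES} by sparse expansions of molecular structures in bases such as wavelets. Many bases of this kind have width independent of $N$. Examples are discrete splines and compactly supported wavelets with a fixed number of levels. These particular bases contain translates of a single vector, and one might expect that varying the shape of the vectors from site to site would restore the generic behavior. Theorem~\ref{thm.higher} shows that it does not. On a large three-dimensional grid, no choice of shapes of width $w$ allows the recovery of all signals with $57w^3$ non-zero coefficients. If the basis vectors are only approximately localized, the obstruction persists as an instability (Remark~\ref{rem.tails}).

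\subsection{Relation to frame phase retrieval and to aperiodic ambiguities}
Wang and Xu \cite[Theorem 2.1]{WX1} found the exact number of real frame measurements needed to recover all sparse vectors. Their lower bound uses the fact that each measurement is the square of a real linear form, which is false for most entries of the power spectrum. Lower bounds for general quadratic measurements have been derived from non-embedding theorems for projective spaces \cite{HMW,WX2}, in general with a logarithmic loss. We follow this topological approach, but we use many supports at once and apply the van Kampen--Flores theorem, which loses nothing. The upper bounds on $\mu$ in terms of $w$ need only linear algebra.

Most of the work lies in showing that these bounds are attained. As in \cite{BCE,CEHV,ES,BDES1}, we estimate the dimension of an incidence correspondence. For a generic basis, different frequencies involve disjoint sets of parameters, so each frequency imposes an independent condition. This is no longer true for banded bases, and we work in the spatial domain instead.

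The main tool for $d\geq2$ is Proposition~\ref{prop.half}. It states that pairs of signals with equal aperiodic autocorrelation, other than the pairs $(x,\pm x)$, fill at most about half the dimension of any subspace defined by pointwise linear conditions. Its proof starts from the classical factorization of such pairs \cite{RS,BP}. Earlier dimension counts based on this factorization appear in \cite{Ed} for signals supported on an interval and in \cite{JOH} for sparse signals. To pass from periodic to aperiodic signals we use the rectification method of additive number theory \cite{BLR}.

\section{Background}

\subsection{Autocorrelation}
We identify $x\in\C^G$ with the element $\sum_n x[n]z^n$ of the ring $\C[z_1,\ldots,z_d]/(z_1^N-1,\ldots,z_d^N-1)$. We write $\tilde x[n]=x[-n]$, with no complex conjugation. The same notation is used for Laurent polynomials. Two real signals have the same power spectrum if and only if $x\tilde x=y\tilde y$. They are trivially equivalent if and only if $y=\pm z^tx$ or $y=\pm z^t\tilde x$ for some $t\in G$.

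\begin{lemma}\label{lem.lift}
Let $\Omega\subset G$ be a box whose sides have at most $N/2$ points. Suppose that $x\neq0$ and $z^tx$ are both supported in $\Omega$, and regard them as Laurent polynomials supported on a lift of $\Omega$ to $\Z^d$. Then their ratio is $z^{t'}$ for some $t'\equiv t \bmod N$. In particular, $z^tx=\pm x$ only if $t=0$.
\end{lemma}

\begin{proof}
Each point of the support of $x$ is moved by a vector in $(-N/2,N/2)^d$ congruent to $t$, and there is at most one such vector.
\end{proof}

\subsection{Dimension}
We use the following standard facts; see \cite[Sections I.1 and I.7]{Ha} and \cite[Section 2.8]{BCR}.

A closed complex cone in a vector space $W$ meets a subspace $W'$ in a set whose codimension in $W'$ is at most the codimension of the cone in $W$. A non-empty proper closed subset of an irreducible variety has codimension one if it is locally defined by one equation. A projective variety of positive dimension meets every hyperplane.

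The real points of a complex constructible set of dimension $k$ form a semi-algebraic set of dimension at most $k$. For a semi-algebraic map, the dimension of the source is at least that of the image. It is at most that of the image plus the largest dimension of a fiber.

\subsection{Two classical theorems}
The first is the van Kampen--Flores theorem.

\begin{theorem}[{\cite[Theorem 5.1.1]{Ma}}]\label{thm.vkf}
For every continuous map from the $k$-skeleton of the $(2k+2)$-simplex to $\R^{2k}$, there are two disjoint faces whose images intersect.
\end{theorem}

The second is the Brunn--Minkowski inequality \cite{Ga}, which states that the $d$-th root of the volume is superadditive under sums of non-empty compact subsets of $\R^d$. Let $X\subset\Z^d$ be finite and non-empty. Replacing each point of $X$ by a unit cube gives the well-known discrete form
\begin{equation}\label{eq.bm}
|X+\{0,\ldots,m\}^d|\geq(|X|^{1/d}+m)^d.
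\end{equation}

\section{Ambiguities in every basis -- proofs of Theorems \ref{thm.one}(i), \ref{thm.higher}(i) and \ref{thm.nontrivial}}

Throughout this section $\kappa=2^{1/d}-1$. Note that $1\leq1/\kappa\leq d/\ln 2<3d/2$.

\subsection{Recovery up to sign}

\begin{proposition}\label{prop.top}
If $d=1$ and $N\geq7$, then $\mu(\V)\leq\lfloor(N+2)/4\rfloor$ for every basis $\V$.
\end{proposition}

\begin{proof}
Put $H=\lfloor N/2\rfloor$ and $k=\lfloor(N+2)/4\rfloor=\lceil H/2\rceil$. The power spectrum of a real signal is determined by $H+1$ of its entries. By Parseval's identity, the power spectra of unit vectors therefore lie in an affine space of dimension $H\leq2k$.

Since $2k+3\leq H+4\leq N$, we can choose $2k+3$ basis vectors. Their convex hull is a $(2k+2)$-simplex which does not contain $0$. Apply Theorem~\ref{thm.vkf} to the map $x\mapsto|Fx|^2/\|x\|^2$. We obtain two $(k+1)$-sparse unit vectors which have the same power spectrum and involve disjoint sets of basis vectors. They are not equal up to sign.
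\end{proof}

\begin{proposition}\label{prop.shift}
Let $\ell\geq1$ and $n=\ell+w-1$. If $2\ell^d>n^d$ and $N\geq2n$, then $\mu(\V)<\ell^d$ for every basis $\V$ of width $w$.
\end{proposition}

\begin{proof}
Assign to each basis vector a site $i$ such that the vector is supported in $i+B$. For $j\in G$ let $\nu_j$ be the number of basis vectors assigned to sites of $j+[0,\ell-1]^d$. These vectors are linearly independent and supported in $\Omega_j=j+[0,n-1]^d$, so $\nu_j\leq n^d<N^d$. Since $\sum_j\nu_j=N^d\ell^d$, there are two distinct sites $j,k$ with $\nu_j,\nu_k\geq\ell^d$. Indeed, otherwise the sum would be at most $n^d+(N^d-1)(\ell^d-1)<N^d\ell^d$.

Let $L_j$ and $L_k$ each be the span of $\ell^d$ of the corresponding basis vectors. Both $z^{k-j}L_j$ and $L_k$ lie in $\R^{\Omega_k}$, whose dimension is less than $2\ell^d$. Hence there is a non-zero $x\in L_j$ with $y=z^{k-j}x\in L_k$. The vectors $x$ and $y$ are $\ell^d$-sparse and have the same power spectrum, and $y\neq\pm x$ by Lemma~\ref{lem.lift}.
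\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.one}(i)]
By Proposition~\ref{prop.top} we may assume that $w\leq(N+2)/4$. Then Proposition~\ref{prop.shift} applies with $\ell=w$ and $n=2w-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.higher}(i)]
Let $\ell=\lfloor(w-1)/\kappa\rfloor+1$. Then $2^{1/d}\ell>\ell+w-1$ and $\ell\leq w/\kappa$. In particular $\ell+w-1\leq 5dw/2\leq N/2$. Proposition~\ref{prop.shift} gives $\mu(\V)<\ell^d\leq\gamma_dw^d$.
\end{proof}

\begin{remark}\label{rem.tails}
Let $N\geq 8dw$ and let $V$ be the matrix whose columns are an arbitrary basis $(v_i)_{i\in G}$. Let $V_0$ be obtained by truncating each $v_i$ to $i+B$. With $\ell$ as above, choose two disjoint cubes of side $\ell$. The same dimension count gives coefficient vectors $c,c'$, supported on these cubes, with $\|c\|^2+\|c'\|^2=1$ and $z^tV_0c=V_0c'$ for some $t$. Each has at most $\gamma_dw^d$ non-zero entries and $\|c\pm c'\|=1$. On the other hand, if $F$ is normalized to be unitary, then
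$$\bigl\|\,|FVc|-|FVc'|\,\bigr\|\leq\|z^tVc-Vc'\|\leq\sqrt2\,\|V-V_0\|_{\mathrm{op}}.$$
\end{remark}

\subsection{Recovery up to trivial equivalence}

\begin{proof}[Proof of Theorem \ref{thm.nontrivial}]
Let $\ell=\lfloor w/\kappa\rfloor+1$, $n=\ell+w-1$ and $M=(\ell+1)\ell^{d-1}$. Then
$$2\ell^d>(n+1)^d,\qquad n+1\leq N/2,\qquad M\leq\gamma_d(w+2)^d.$$
Suppose that any two $M$-sparse vectors with the same power spectrum are trivially equivalent.

Let $e=(1,0,\ldots,0)$. For $j\in\Z_N$ let $L_j$ be the span of the $v_i$ with $i\in je+[0,\ell-1]^d$. The spaces $L_j$ and $z_1^{-1}L_j$ are supported in a common box with $(n+1)n^{d-1}<2\ell^d$ points. Hence there is $u_j\neq0$ such that $u_j$ and $z_1u_j$ both lie in $L_j$.

For a non-zero $u\in\spn(u_j,u_{j+1})$ put
$$x=(2+z_1)u,\qquad y=(1+2z_1)u.$$
These vectors have the same power spectrum. They lie in $L_j+L_{j+1}$, so they are $M$-sparse and are supported in a box with sides at most $n+1$. By Lemma~\ref{lem.lift}, an equality $y=\pm z^tx$ would give the false identity of Laurent polynomials $1+2z_1=\pm z^{t'}(2+z_1)$. Therefore $y=\pm z^t\tilde x$ for some $t$. Now $\tilde x=z_1^{-1}(1+2z_1)\tilde u$, and $1+2z_1$ is invertible because it vanishes at no root of unity. It follows that $u=\pm z^m\tilde u$ for some $m\in G$. By Lemma~\ref{lem.lift} again, $m$ is determined by $u$.

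Thus $\spn(u_j,u_{j+1})$ is covered by the finitely many subspaces $\{u=\pm z^m\tilde u\}$, so it lies in one of them. Consequently $u_j$ and $u_{j+1}$ determine the same $m$, and $m$ is independent of $j$.

The support of $u_j$ lies in $je+[0,n-1]^d$ and is invariant under $i\mapsto m-i$. Hence $m_1-2j\in[0,2n-2] \bmod N$ for every $j$. This is impossible, because the complement of that interval contains two consecutive residues.
\end{proof}

\section{Reduction to graded subspaces}

\subsection{Graded subspaces}
We view a pair of signals $\zeta=(x,y)$ as a function $G\to\C^2$, with $\zeta_n=(x[n],y[n])$. A subspace of pairs is \emph{graded} if it has the form
$$W=\{\zeta\mid\zeta_n\in W_n\text{ for all }n\}$$
for some subspaces $W_n\subset\C^2$. Put
$$Z=\{(x,y)\mid x\tilde x=y\tilde y\},\qquad Z^\circ=\{(x,y)\in Z\mid x\neq\pm y\}.$$
Give $\C^2$ the bilinear form $\langle(a,b),(a',b')\rangle=aa'-bb'$. Then $Z$ is the cone defined by the equations
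\begin{equation}\label{eq.Z}
\sum_n\langle\zeta_n,\zeta_{n+t}\rangle=0,\qquad t\in G.
\end{equation}

\subsection{A criterion for recovery}
Fix $M\geq1$. A pair $\xi=(c,c')$ of non-zero vectors in $\R^G$ is \emph{admissible} if $c\neq\pm c'$ and the sets $S=\supp c$ and $T=\supp c'$ each have at most $M$ elements. Write $\xi_i=(c_i,c_i')$, and let $W(\xi)$ be the graded subspace with
$$W(\xi)_n=\spn\{\xi_i\mid n\in i+B\}.$$
Let $\delta(\xi)$ be the codimension of $Z^\circ\cap W(\xi)$ in $W(\xi)$. If the intersection is empty we set $\delta(\xi)=\infty$.

\begin{proposition}\label{prop.criterion}
Suppose that, up to interchanging $c$ and $c'$, the set of admissible pairs is a finite union of semi-algebraic sets $\Xi$, each stable under positive scalars, such that $\delta(\xi)\geq\dim\Xi$ for all $\xi\in\Xi$. Then $\mu(\V)\geq M$ for a generic banded basis of width $w$.
\end{proposition}

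\begin{proof}
Fix $\xi$ and consider the linear map
$$\R^{G\times B}\to\R^G\times\R^G,\qquad \V\mapsto\V\xi=\Bigl(\sum_ic_iv_i,\sum_ic_i'v_i\Bigr).$$
Its value at $n$ is $\sum_iv_i[n]\xi_i$, and the entries $v_i[n]$ with $n\in i+B$ are independent coordinates. So its image is the set of real points of $W(\xi)$. Hence $\{\V\mid\V\xi\in Z^\circ\}$ has codimension at least $\delta(\xi)$.

It follows that the incidence set
$$\{(\xi,\V)\mid\xi\in\Xi,\ \|\xi\|=1,\ \V\xi\in Z^\circ\}$$
has dimension at most $(\dim\Xi-1)+(|G||B|-\dim\Xi)<|G||B|$. Its projection to $\R^{G\times B}$ therefore lies in a proper algebraic subset. A basis with $\mu(\V)<M$ belongs to one of these finitely many projections.
\end{proof}

Since $Z$ is a closed cone, for every subspace $W'\subset W(\xi)$ we have
\begin{equation}\label{eq.restrict}
\delta(\xi)\geq\dim W'-\dim(Z\cap W').
\end{equation}

\section{Banded bases in dimension one -- proof of Theorem \ref{thm.one}(ii)}

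\subsection{Setup and notation}
Let $H=\lfloor N/2\rfloor$ and $M=\min(w-1,\lfloor(N+2)/4\rfloor)$. We may assume that $M\geq1$. We will use only that
$$[0,M]\subset B\qquad\text{and}\qquad 2M\leq H+1.$$
The main step is the following estimate.

\begin{proposition}\label{prop.cycle}
Let $\xi$ be admissible, and let $A\subset\Z_N$ have $a$ elements, where $1\leq a\leq M$. Suppose that $\langle\xi_i,\xi_j\rangle\neq0$ for all $i,j\in A$, including $i=j$. Then $\delta(\xi)\geq M+a$.
\end{proposition}

By \eqref{eq.restrict} it suffices to find a subspace of $W(\xi)$ of dimension at least $M+a$ which meets $Z$ only at $0$. The construction depends on whether $A$ contains two sites which differ by $H$.

\subsection{Windows on the cycle}

\begin{lemma}\label{lem.half}
If $A\cap(A+H)=\emptyset$, then some interval with $H+1$ points contains at least $M+a$ points of $U=A+[0,M]$.
\end{lemma}

\begin{proof}
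Since $M+a\leq H+1$, we may assume that $U$ contains no interval with $M+a$ points. A maximal interval of $U$ which contains $a'$ elements of $A$ has at least $M+a'$ points. Hence $U$ has $k\geq2$ maximal intervals, and $|U|\geq kM+a$. If $k\geq3$, then $|U|\geq2(M+a)$, and the lemma follows by averaging because $H+1>N/2$.

Suppose that $k=2$. After a translation the two intervals are $U_1=[0,b_1]$ and $U_2=[p,b_2]$, with $b_1<p\leq b_2<N$. By exchanging their roles we may assume that $p\leq H$. If $b_2\leq H$, then $[0,H]$ contains all of $U$. Otherwise it contains exactly $b_1+H-p+2$ points of $U$.

The sets $(A\cap U_1)+H$ and $A\cap U_2$ together consist of $a$ distinct integers in the interval $[p,\max(b_1+H,b_2)-M]$. Therefore
$$\max(b_1+H,b_2)-p+1\geq M+a.$$
Since $b_2-p+1=|U_2|<M+a$, we conclude that $b_1+H-p+1\geq M+a$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.cycle}]
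Suppose first that $A\cap(A+H)=\emptyset$, and let $I$ be the interval given by Lemma~\ref{lem.half}. For each $n\in U\cap I$ choose $i(n)\in A$ with $n\in i(n)+[0,M]$. Let $W'$ be the graded subspace with $W'_n=\C\xi_{i(n)}$ for these $n$, and $W'_n=0$ otherwise. Then $W'\subset W(\xi)$ and $\dim W'\geq M+a$.

Let $\zeta\in W'$ be non-zero, and let $n$ and $n+t$ be the first and last points of its support in $I$, so that $0\leq t\leq H$. The left side of \eqref{eq.Z} at $t$ equals $\langle\zeta_n,\zeta_{n+t}\rangle$, or twice this number when $2t=N$. It is non-zero by the hypothesis on $A$. Hence $Z\cap W'=\{0\}$.

Now suppose that $A$ contains two sites which differ by $H$. After a translation they are $0$ and $H$. Let
$$W'=\{f\xi_0+z^Hg\,\xi_H\mid f,g\in\C[z]\text{ of degree less than }M\}.$$
This is a subspace of $W(\xi)$ of dimension $2M\geq M+a$. Let $\alpha=\langle\xi_0,\xi_0\rangle$, $\beta=\langle\xi_H,\xi_H\rangle$ and $\eta=\langle\xi_0,\xi_H\rangle$, all of which are non-zero. A point of $W'$ lies in $Z$ exactly when
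$$(\alpha f\tilde f+\beta g\tilde g)+\eta\,(z^Hg\tilde f+z^{N-H}\tilde gf)\equiv0 \pmod{z^N-1}.$$
The exponents in the first bracket lie in $[-M+1,M-1]$. Since $H\geq2M-1$, those in the second lie in $[M,N-M]$. Together these are $N$ consecutive integers, so both brackets vanish as Laurent polynomials.

If one of $f,g$ is zero, the first bracket shows that the other is zero too. Otherwise the rational function $\rho=g/f$ satisfies
$$\rho\tilde\rho=-\alpha/\beta,\qquad\rho/\tilde\rho=-z^{N-2H},$$
and so $\rho^2=(\alpha/\beta)z^{N-2H}$. If $N$ is odd this is impossible, because $z$ is not a square. If $N$ is even then $\rho$ is constant, which contradicts $\rho/\tilde\rho=-1$. Hence $Z\cap W'=\{0\}$.
\end{proof}

Proposition~\ref{prop.cycle} does not apply when $c'$ is obtained from $c$ by changing some signs. For these pairs we use a different subspace.

\begin{lemma}\label{lem.signs}
If $\xi$ is admissible and $c_i'=\pm c_i$ for each $i$, then $\delta(\xi)\geq M+1$.
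\end{lemma}

\begin{proof}
Since $c\neq\pm c'$, there are sites $i,j$ such that $\xi_i$ and $\xi_j$ are non-zero multiples of $(1,1)$ and $(1,-1)$ respectively. In particular $M\geq2$, so $N\geq4M-2\geq2M+1$. The subspace
$$W'=\{(z^if+z^jg,\ z^if-z^jg)\mid f,g\in\C[z]\text{ of degree at most }M\}$$
of $W(\xi)$ has dimension $2M+2$. A point of $W'$ lies in $Z$ exactly when $\Phi=z^{j-i}g\tilde f$ is an odd function on $\Z_N$.

The exponents of $\Phi$ lie in a fixed interval of $2M+1\leq N$ integers. So $\Phi$ is determined by its reduction modulo $z^N-1$, and the odd functions supported on this interval form a space of dimension at most $M$. By unique factorization, each non-zero $\Phi$ arises from at most a one-dimensional set of pairs $(f,g)$. Also $\Phi=0$ only when $f=0$ or $g=0$. Thus $\dim(Z\cap W')\leq M+1$, and we apply \eqref{eq.restrict}.
\end{proof}

\subsection{Counting parameters}

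\begin{proof}[Proof of Theorem \ref{thm.one}(ii)]
Let $\xi$ be admissible. For $i\in S\cap T$ put $\lambda_i=c_i'/c_i$. Let $r$ be the number of distinct sets $\{\lambda_i,1/\lambda_i\}$ with $\lambda_i\neq\pm1$, and put $a=|T\setminus S|+r$. Note that $a\leq|T|\leq M$.

Partition the admissible pairs according to $S$, $T$ and $r$. Within one part $\Xi$, a pair is determined up to finitely many choices by $c$, the entries of $c'$ on $T\setminus S$, and $r$ ratios. Hence $\dim\Xi\leq M+a$.

Suppose that $a\geq1$. Let $A$ consist of $T\setminus S$ together with one site $i$ for each of the $r$ sets $\{\lambda_i,1/\lambda_i\}$. Take $i,j\in A$. If either lies in $T\setminus S$, then $\langle\xi_i,\xi_j\rangle=-c_i'c_j'\neq0$. Otherwise $\langle\xi_i,\xi_j\rangle=c_ic_j(1-\lambda_i\lambda_j)\neq0$. So $\delta(\xi)\geq M+a$ by Proposition~\ref{prop.cycle}.

If $a=0$ and $S\neq T$, then interchanging $c$ and $c'$ gives a pair with $a\geq1$. If $a=0$ and $S=T$, then Lemma~\ref{lem.signs} applies. Proposition~\ref{prop.criterion} now gives $\mu(\V)\geq M$ for a generic banded basis, and part (i) gives equality.
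\end{proof}

\section{Banded bases in higher dimensions -- proof of Theorem \ref{thm.higher}(ii)}

When $d\geq2$ the sparsity level can be many times the size of a window. The trivial solutions $y=\pm x$ may then have too small a codimension in $W(\xi)$, and \eqref{eq.restrict} is not enough. We need an estimate for $Z^\circ$ itself, which we first prove for aperiodic signals.

\subsection{Ambiguous pairs in a graded subspace}
In this subsection $G$ is replaced by $\Z$, so signals are Laurent polynomials in one variable. All graded subspaces are finite dimensional.

\begin{proposition}\label{prop.half}
For every graded subspace $W$ of pairs of Laurent polynomials,
$$\dim(Z^\circ\cap W)\leq\tfrac12\dim W+2.$$
\end{proposition}

We use the coordinates $P=x+y$ and $Q=x-y$. In these coordinates $W$ is still graded, and $Z^\circ$ is given by
$$P\tilde Q+\tilde PQ=0,\qquad P\neq0,\quad Q\neq0.$$
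After a translation we may assume that $W$ consists of pairs of polynomials of degree at most $D$.

Given $(P,Q)\in Z^\circ\cap W$, write $P=gs$ and $Q=gs'$, where $g,s,s'$ are polynomials and $s,s'$ are coprime. Then $s\widetilde{s'}=-\tilde ss'$. So $s$ divides $\tilde s$ in the Laurent ring, and by reflection $\tilde s$ divides $s$. It follows that
\begin{equation}\label{eq.sym}
z^m\tilde s=\epsilon s,\qquad z^m\widetilde{s'}=-\epsilon s'
\end{equation}
for some $\epsilon=\pm1$ and $0\leq m\leq2D$. There are finitely many choices of $(m,\epsilon)$, so we fix one.

Let $\mathcal G$ be the space of polynomials of degree at most $D$. Let $\mathcal S$ and $\mathcal S'$ be the spaces of polynomials satisfying the first and second equation of \eqref{eq.sym} respectively. They are finite dimensional, and $\mathcal S\cap\mathcal S'=0$. Put
$$\Pi=\Pro(\mathcal G)\times\Pro(\mathcal S)\times\Pro(\mathcal S').$$
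The factor $\frac12$ arises because one linear condition on $s$ removes both the top and the bottom term of $gs$.

\begin{lemma}\label{lem.flag}
Let $W$ be any graded subspace, and let $Y\subset\Pi$ be closed and irreducible. Suppose that for every $([g],[s],[s'])\in Y$ there is $\tau\in\C^*$ with $(gs,\tau gs')\in W$. Then $\dim Y\leq\frac12\dim W$.
\end{lemma}

\begin{proof}
We use induction on $\dim Y$. Suppose first that $[s]$ and $[s']$ are constant on $Y$, which includes the case $\dim Y=0$. Fix representatives $s,s'$ and a scalar $\tau\in\C^*$. Regard $u=(s,\tau s')$ as a polynomial with coefficients in $\C^2$, and let $L_\tau=\{g\in\mathcal G\mid gu\in W\}$. Let $b\in\C^2$ be the leading coefficient of $u$, and let $\theta$ be a linear form on $\C^2$ with kernel $\C b$.

The non-zero elements of $L_\tau$ have $\dim L_\tau$ distinct degrees. So $b\in W_n$ for at least $\dim L_\tau$ values of $n$. Since $s$ and $s'$ are linearly independent, the polynomial $\theta(u)$ is non-zero and the map $g\mapsto g\,\theta(u)$ is injective. So $\theta(W_n)\neq0$ for at least $\dim L_\tau$ values of $n$. Summing the identity
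$$\dim W_n=\dim(W_n\cap\C b)+\dim\theta(W_n)$$
over $n$ gives $\dim W\geq2\dim L_\tau$. Now $Y$ is identified with a subset of $\bigcup_\tau\Pro(L_\tau)$, so $\dim Y\leq1+(\frac12\dim W-1)$.

Next suppose that $[s]$ is not constant on $Y$; the argument for $[s']$ is the same. Let $j^-$ and $j^+$ be the least and greatest exponents whose coefficients in $g$ do not vanish identically on $Y$. By \eqref{eq.sym}, the corresponding exponents for $s$ have the form $m-k$ and $k$. They are distinct because $[s]$ is not constant.

At a general point of $Y$, the product $gs$ has non-zero coefficients at the two distinct exponents $n^-=j^-+m-k$ and $n^+=j^++k$. Therefore
$$W'=\{(P,Q)\in W\mid P[n^-]=P[n^+]=0\}$$
is a graded subspace of dimension $\dim W-2$.

The image of $Y$ in $\Pro(\mathcal S)$ has positive dimension, so the equation $s[k]=0$ cuts out a non-empty subset of $Y$ of codimension one. Let $Y'$ be an irreducible component of it. On $Y'$ we also have $s[m-k]=0$, so the coefficients of $gs$ at $n^-$ and $n^+$ vanish. Thus $Y'$ satisfies the hypothesis of the lemma for $W'$. By induction, $\dim Y-1\leq\frac12(\dim W-2)$.
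\end{proof}

\begin{proof}[Proof of Proposition \ref{prop.half}]
Consider the closed subset
$$I=\{([g],[s],[s'],[P:Q])\mid P\in\C gs,\ Q\in\C gs'\}\subset\Pi\times\Pro(W).$$
Each point of $Z^\circ\cap W$ with the chosen $(m,\epsilon)$ comes from an irreducible component $I_0$ of $I$ on which neither $P$ nor $Q$ vanishes identically. So it suffices to show that $\dim I_0\leq\frac12\dim W+1$ for each such component.

If $P$ and $Q$ are non-zero at every point of $I_0$, then Lemma~\ref{lem.flag} applies to the image of $I_0$ in $\Pi$. The fibers of $I_0\to\Pi$ have dimension at most one, and the bound follows.

Otherwise we may assume by symmetry that $Q=0$ at some point of $I_0$. Since $Q$ is a multiple of the non-zero polynomial $gs'$, the locus $Q=0$ is locally defined by the vanishing of a single coefficient. So it has a component $I_1$ of dimension $\dim I_0-1$. On $I_1$ we have $[P:Q]=[gs:0]$, so $I_1\to\Pi$ is injective.

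Define a graded subspace $W^0$ as follows. If $W_n$ is zero, a coordinate axis of the $(P,Q)$-plane, or the whole plane, put $W_n^0=W_n$. If $W_n$ is any other line, let $W_n^0$ be the $Q$-axis. Then $\dim W^0=\dim W$.

We claim that $(gs,gs')\in W^0$ at every point of $I_1$. For an index $n$ of the first kind, the condition $((gs)[n],(gs')[n])\in W_n$ is closed. It holds on the dense subset of $I_0$ where $P$ and $Q$ are non-zero, so it holds on all of $I_0$. For an index of the second kind, the condition $((gs)[n],0)\in W_n$, which holds on $I_1$, forces $(gs)[n]=0$. This proves the claim.

Applying Lemma~\ref{lem.flag} to $W^0$ and the image of $I_1$ gives $\dim I_0-1\leq\frac12\dim W$.
\end{proof}

\subsection{From periodic to aperiodic signals}

\begin{lemma}\label{lem.rectify}
Let $r\geq1$ and $C=25\cdot8^{dr}$. Suppose that $N\geq Cw$ and that $N$ has no prime factor less than $C$. Let $U\subset G$ be covered by $r$ cubes $t_j+[-3w,3w]^d$. Then there is an injection $\varphi\colon U\to\Z$ such that, for $n_1,\ldots,n_4\in U$,
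$$n_1-n_2=n_3-n_4\iff\varphi(n_1)-\varphi(n_2)=\varphi(n_3)-\varphi(n_4).$$
\end{lemma}

\begin{proof}
By Dirichlet's approximation theorem there is an integer $1\leq\lambda\leq8^{dr}$ such that every coordinate of every $\lambda t_j$ is within $N/8$ of a multiple of $N$. By hypothesis $\lambda$ is a unit modulo $N$ and $3w\lambda<N/8$. So the points of $\lambda U$ have representatives in $(-N/4,N/4)^d$. For four such representatives, the relation $n_1-n_2=n_3-n_4$ holds modulo $N$ if and only if it holds in $\Z^d$. Finally, compose with the homomorphism $(k_1,\ldots,k_d)\mapsto\sum_jk_j(2N)^{j-1}$, which vanishes at no non-zero point of $(-N,N)^d$.
\end{proof}

We call $U$ \emph{rectifiable} if such a map $\varphi$ exists. For pairs supported in $U$, the map $\varphi$ identifies the equations \eqref{eq.Z} on $G$ with the corresponding equations on $\Z$. In particular, Proposition~\ref{prop.half} holds for graded subspaces supported in a rectifiable set.

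\subsection{Counting parameters}
Fix
$$M=\lfloor\gamma_d(w-4)^d\rfloor,\qquad K=\lceil4\gamma_d\rceil+4,\qquad C_d=25\cdot8^{4Kd},$$
and let $N$ and $w$ be as in Theorem~\ref{thm.higher}(ii). Then
\begin{equation}\label{eq.K}
\tfrac12Kw^d-2\geq2M.
\end{equation}

For $X\subset G$ let $\pi(X)$ be the largest number of sites of $X$ with pairwise disjoint windows. By maximality, $X+B$ is covered by $\pi(X)$ cubes of the form $t+[-3w,3w]^d$. By Lemma~\ref{lem.rectify}, any set covered by $4K$ such cubes is rectifiable.

For an admissible pair put $X_\pm=\supp(c\pm c')$, so that $X_+\cup X_-=S\cup T$. We say that $\xi$ is \emph{clustered} if $\pi(X_+)<2K$ and $\pi(X_-)<2K$.

\begin{lemma}\label{lem.spread}
If $\xi$ is admissible and not clustered, then $\delta(\xi)\geq2M$.
\end{lemma}

\begin{proof}
Replacing $c'$ by $-c'$ does not change $\delta(\xi)$, so we may assume that $\pi(X_+)\geq2K$.

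Suppose that $\pi(X_-)\geq K$. Choose $K$ disjoint windows at sites of $X_+$ and $K$ disjoint windows at sites of $X_-$. Their union is rectifiable. Let $W'$ consist of the elements of $W(\xi)$ supported in this union. The subspaces $\{x=-y\}$ and $\{x=y\}$ each have codimension at least $Kw^d$ in $W'$. By Proposition~\ref{prop.half}, the set $Z^\circ\cap W'$ has codimension at least $\frac12\dim W'-2\geq\frac12Kw^d-2$. Now apply \eqref{eq.restrict} and \eqref{eq.K}.

Suppose instead that $\pi(X_-)<K$. Then $X_+\setminus X_-$ contains $K$ sites with disjoint windows. Let $U$ be the union of these windows. At these sites $\xi_i$ is a non-zero multiple of $(1,1)$, so $W(\xi)$ contains $W'=\{(f,f)\mid f\in\C^U\}$.

On a coset of $W'$ in $W(\xi)$, the signal $Q=x-y$ is constant and is supported in $X_-+B$. If $Q=0$, the coset misses $Z^\circ$. If $Q\neq0$, the equations of $Z$ on the coset are affine in $f$, with linear part $f\mapsto f\tilde Q+\tilde fQ$. Let $L\subset\C^U$ be the kernel of this linear map.

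The set $U\cup(X_-+B)$ is rectifiable, so we may regard $f$ and $Q$ as Laurent polynomials in one variable. Let $m$ be the sum of the top and bottom exponents of $Q$. If $f\in L$ is non-zero, then $f\tilde Q$ is odd, so the top and bottom exponents of $f$ also sum to $m$. The non-zero elements of $L$ have $\dim L$ distinct top exponents, all at least $m/2$. They also have $\dim L$ distinct bottom exponents, all at most $m/2$. Hence $2\dim L\leq|U|+1$.

So $Z^\circ$ has codimension at least $\frac12(Kw^d-1)\geq2M$ in every coset, and therefore in $W(\xi)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.higher}(ii)]
We verify the hypothesis of Proposition~\ref{prop.criterion}. The admissible pairs which are not clustered form a semi-algebraic set of dimension at most $2M$, and Lemma~\ref{lem.spread} applies to them.

Let $\xi$ be clustered. Then $(S\cup T)+B$ is covered by $4K$ cubes $t+[-3w,3w]^d$, so it is rectifiable. Proposition~\ref{prop.half} gives
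\begin{equation}\label{eq.delta}
\delta(\xi)\geq\tfrac12\dim W(\xi)-2.
\end{equation}
Since $N>4K(6w+1)$, each coordinate projection of $(S\cup T)+B$ omits a residue. Cutting $G$ open at these residues, we regard $\xi$ and its windows as lying in $\Z^d$. The cut can be chosen to depend only on $S$ and $T$.

Let $e=(1,0,\ldots,0)$ and put
\begin{align*}
\Lambda_i&=\spn(\xi_i,\xi_{i-e},\xi_{i-2e}),\\
T'&=\{i\in T\mid(0,1)\in\Lambda_i\},\\
J&=\{i\in S\mid i-e\notin S,\ i-2e\notin S\}.
\end{align*}
Partition the clustered pairs according to $S$, $T$ and $T'$, and let $\Xi$ be the part containing $\xi$. It is semi-algebraic and stable under positive scalars.

We first bound $\dim\Xi$. If $i\in T\setminus T'$, then $\Lambda_i$ is a line other than the span of $(0,1)$, and so $i\in S$. If moreover $i\notin J$, then some $j\in\{i-e,i-2e\}$ lies in $S$, and $c_i'=c_ic_j'/c_j$. By induction on the first coordinate of $i$, a pair in $\Xi$ is determined by $c$ and the entries of $c'$ on $T'\cup J$. Hence
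\begin{equation}\label{eq.params}
\dim\Xi\leq|S|+|T'|+|J|.
\end{equation}

We next bound $\dim W(\xi)$. Let $B'=[0,w-3]^d$ and $S'=S+\{0,e,2e\}$. If $n\in i+B'$, then $n$ lies in the windows at $i$, $i-e$ and $i-2e$, so $\Lambda_i\subset W(\xi)_n$. Thus $W(\xi)_n$ contains a vector with non-zero first coordinate when $n\in S'+B'$, and it contains $(0,1)$ when $n\in T'+B'$. It follows that
$$\dim W(\xi)\geq|S'+B'|+|T'+B'|.$$
Split $S$ into maximal chains whose successive elements differ by $e$ or $2e$. The first elements of the chains form the set $J$, and each chain is followed by two points of $S'\setminus S$. Hence $|S'|\geq|S|+2|J|$.

Let $\psi(k)=(k^{1/d}+w-3)^d$. By \eqref{eq.bm} we have $|X+B'|\geq\psi(|X|)$ for every finite non-empty $X$. The derivative of $\psi$ is at least $1$, so $\psi(|S'|)\geq\psi(|S|)+2|J|$. For $1\leq k\leq M$, the number $\sigma=k^{1/d}+w-4$ satisfies $\sigma\geq2$, and $\sigma^d\geq2k$ by the definition of $\gamma_d$. Therefore
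$$\psi(k)=(\sigma+1)^d\geq\sigma^d+d\sigma^{d-1}\geq2k+4.$$
Since $1\leq|S|\leq M$ and $0\leq|T'|\leq M$, we obtain
$$\dim W(\xi)\geq(2|S|+4+2|J|)+2|T'|.$$
Together with \eqref{eq.delta} and \eqref{eq.params}, this gives $\delta(\xi)\geq\dim\Xi$. The theorem follows from Proposition~\ref{prop.criterion}.
\end{proof}

\section{Future directions}
For $d\geq2$ we have shown that the constant $\gamma_d$ is sharp only when $N$ has no small prime factors. This hypothesis is used only in Lemma~\ref{lem.rectify}, where it rules out clusters of windows arranged along a small subgroup of $G$. Theorem~\ref{thm.one} needs no such hypothesis, and we do not know whether Theorem~\ref{thm.higher}(ii) does. It would also be interesting to find the optimal sparsity level among orthonormal bases of width $w$. Our upper bounds apply to these bases, but a generic banded basis is not orthonormal.

\end{document}
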